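# Needle Coverage Determines What Historical Data Reveal about the Stable Point in Decision-Dependent Contextual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contextual gradient descent (CGD), proposed by Liu et al., uses historical data to approach the stable point of a decision-dependent stochastic program. Its error bound is of order $\zeta/A$. Here $\zeta$ is the error of the estimated gradient, and $A$ is the strong convexity $\gamma$ minus the strength of decision dependence. We determine how far this bound can be improved, separately for every dataset. We assume a strongly convex loss with a bounded gradient that is Lipschitz in the outcome, an outcome distribution that is Wasserstein-Lipschitz in the decision and the covariate, and $A>0$. Outcomes are independent given the logged decisions and covariates, which may lie anywhere. Each pair of decisions defines an ellipsoidal region, its *needle*, and the *needle radius* is the length of the longest needle that holds too few records. When the gradient bound is at least $10\gamma$ times the diameter of the feasible set, the needle radius equals the minimax error for the hardest linear functional of the stable point, up to absolute constants. This holds in every dimension $d$, at every sample size and at every failure probability $\alpha\le1/8$. The Euclidean error is determined within a further factor $\sqrt{1+d/\log(1/\alpha)}$. The upper bound comes from a gradient method that moves both ends of a segment. For $d\ge2$, there are datasets on which CGD with any nonnegative weights that ignore the outcomes loses a factor of order $\sqrt{\gamma/A}$.

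**Key words**: contextual optimization, decision dependency, offline data, coverage, minimax lower bound

## 1 Introduction

In contextual stochastic optimization with decision-dependent uncertainty, a manager observes a covariate $z$ and faces the problem

$$\min_{x\in\mathcal X}\ g(x)=\mathbb E_{y\sim f(\cdot\mid x,z)}[l(x,y)].\tag{1}$$

The distribution $f$ is unknown, and the only information about it is a dataset $\{(x^i,z^i,y^i)\}_{i=1}^N$. Liu et al. propose to average the loss gradient over similar records and to descend along this *contextual gradient*. Under strong convexity, the iterates approach the *stable point* $x_{PS}$, the decision that is optimal for the distribution it induces.

Their analysis has two steps. It first requires the estimated gradient to be within $\zeta$ of its population value, which they obtain asymptotically for logged pairs $(x^i,z^i)$ whose density is bounded away from zero. It then converts this error into a distance of order $\zeta/A$ from $x_{PS}$.

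A firm's records rarely have such a density. Prices come from a ladder, facilities sit along roads, and large parts of $\mathcal X$ have never been tried. Moreover, the factor $1/A$ is large exactly when decision dependence is strong. This raises the question of how accurately *any* method can locate $x_{PS}$ from the particular dataset at hand. We answer it by a counting condition.

### 1.1 Contributions

Our results hold under Assumptions 1–3 below, with $M$ denoting the gradient bound. The lower bounds also need $M\ge10\gamma\operatorname{diam}\mathcal X$.

**First, we characterize the attainable accuracy of every dataset.** Accuracy of order $\delta$ in every direction is attainable exactly when each needle of length of order $\delta$ holds about $M^2/(A\delta)^2$ records (Theorem 3). The constants are absolute, and no logarithm of $N$, $1/A$ or $1/\delta$ is lost. The records need not have a density, and the data may have large holes.

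**Second, we give an algorithm that attains this accuracy or exhibits an obstruction.** For a given direction and tolerance, it uses $O(N^{3/2})$ gradient evaluations, projections and scans of the data. It returns either an estimate or two decisions that no method can reliably tell apart (Theorems 1 and 2).

**Third, we show what CGD loses.** For $d\ge2$, nonnegative weights that ignore the outcomes need those records inside a ball about as wide as the needle (Theorem 4). Put $\mu=A/\gamma$. On one explicit dataset with holes of size $h\le\sqrt\mu$, the best possible error has order $h$. On the same dataset, CGD with such weights can stall at distance of order $h/\sqrt\mu$, and the bound $\zeta/A$ is at least of order $h/\mu$.

### 1.2 Examples of Historical Datasets

Three datasets on $\mathcal X=[0,1]^d$ illustrate the results. In the first two, $1/h\ge2$ is an integer, all records have the current covariate $z$, and each decision is repeated many times.

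**Grid.** The logged decisions are the points of $h\mathbb Z^d\cap\mathcal X$, as with a price ladder for each product.

**Walls.** The logged decisions are the points of the finer grid of spacing $h/\lceil\mu^{-1/2}\rceil$ that have at least one coordinate in $h\mathbb Z$. For $d=2$, they are sites along a street network.

**Uniform sample.** The pairs $(x^i,z^i)$ are independent and uniform on $[0,1]^d\times[0,1]^m$, and $z\in[0,1]^m$.

### Organization

Section 2 discusses earlier work, and Section 3 states the model. Section 4 introduces needles and the algorithm. Section 5 contains the characterization, and Section 6 compares it with CGD. Section 7 concludes. The proofs are in the E-Companion.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $[a,b]$ for a segment, $\Pi$ for Euclidean projection and $W_1$ for the Wasserstein-1 distance. Logarithms are natural.

## 2 Literature Review

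Weighted sample average approximation is due to Bertsimas and Kallus (2020), and Liu et al. apply its weights to the gradient. Sun and Yu (2026) prove consistency for a residual-based alternative. These guarantees are asymptotic, whereas ours concerns a fixed finite dataset.

Stable points were introduced by Perdomo et al. (2020). When new decisions can be deployed, Mendler-Dünner et al. (2020) reach accuracy $\delta$ with a number of samples of order $M^2/(A\delta)^2$. Shehu (2026) gives lower bounds for contractions when the query points can be chosen. The same count appears in our offline setting, now as a requirement on each needle.

The closest statistical work is passive stochastic approximation, which estimates the root of a regression function from a random design (Härdle and Nixdorf 1987, Nazin et al. 1992). Akhavan et al. (2024) treat the minimizer of a strongly convex regression function. These papers obtain rates for designs with a density. Coverage conditions are also known for offline zero-sum Markov games (Cui and Du 2022). We are not aware of a characterization for roots or stable points under an arbitrary multivariate design.

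Our theorem says that a two-point lower bound is sharp, in the spirit of Donoho and Liu (1991). Juditsky and Nemirovski (2020) prove such results when the level sets of the functional are finite unions of convex sets, with a loss that grows with the number of sets. Here a level set is a union of a continuum of convex sets. We avoid the union bound by letting two online learners search for the hardest pair.

The learners use online gradient descent (Zinkevich 2003) with the weighting of Lacoste-Julien et al. (2012), and playing learners against each other is standard (Freund and Schapire 1999). Lemma 2 resembles the inexact oracles of Devolder et al. (2014). Point sets that meet every long thin tube are studied as dense forests (Solomon and Weiss 2016).

## 3 Preliminary

### 3.1 Problem Setting and Assumptions

The set $\mathcal X\subset\mathbb R^d$ is compact and convex, and outcomes lie in a set $\Omega$. The current covariate $z$ is fixed.

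ASSUMPTION 1 **(Loss)**. *The loss is continuously differentiable and $\gamma$-strongly convex in $x$. On $\mathcal X\times\Omega$, the gradient $\nabla_xl$ has norm at most $M$ and is $\beta$-Lipschitz in $y$.*

ASSUMPTION 2 **(Sensitivity)**. *For all decisions $u,u'$ and covariates $v,v'$,*

$$W_1\big(f(\cdot\mid u,v),f(\cdot\mid u',v')\big)\le\varepsilon\big(\|u-u'\|+\|v-v'\|\big),$$

*and $\kappa:=\varepsilon\beta$ satisfies $0<\kappa<\gamma$.*

ASSUMPTION 3 **(Data)**. *The pairs $(x^i,z^i)$ are fixed, with $x^i\in\mathcal X$. The outcomes $y^i\sim f(\cdot\mid x^i,z^i)$ are independent.*

Assumption 2 extends the sensitivity condition of Liu et al. to the covariate. A different constant for the covariate can be absorbed by rescaling it. Assumption 3 covers independent random records by conditioning. It excludes confounding, and decisions that were adapted to earlier outcomes.

We call $(l,f)$ *admissible* if these assumptions hold for the given $\mathcal X,\gamma,\beta,\varepsilon,M$. Estimators know the loss and these constants. Put

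$$A=\gamma-\kappa,\qquad\rho=\kappa/\gamma,\qquad\mu=1-\rho=A/\gamma,\qquad\omega_i=\|z^i-z\|.$$

Liu et al. define $A$ with the Lipschitz constant of $\nabla_xl$ in $x$. The two definitions agree when one constant is used for both arguments, as in Mendler-Dünner et al. (2020).

Let $\Gamma(x;u,v)=\mathbb E_{y\sim f(\cdot\mid u,v)}\nabla_xl(x,y)$ and $G(x)=\Gamma(x;x,z)$. Strong convexity, together with Kantorovich–Rubinstein duality for $y\mapsto\langle\nabla_xl(a,y),x-a\rangle$, gives

$$\langle\Gamma(x;u,v)-G(a),x-a\rangle\ge\gamma\|x-a\|^2-\kappa\|x-a\|\big(\|u-a\|+\|v-z\|\big).\tag{2}$$

In particular, the continuous map $G$ is $A$-strongly monotone. The stable point is the unique $x_{PS}\in\mathcal X$ with $\langle G(x_{PS}),x-x_{PS}\rangle\ge0$ for all $x\in\mathcal X$. Assumption 1 also implies $\gamma\operatorname{diam}\mathcal X\le2M$.

### 3.2 Contextual Gradient Descent

Given weights $w^i(x,z)$, CGD iterates

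$$x\leftarrow\Pi_{\mathcal X}\big(x-\eta\hat G_N(x)\big),\qquad\hat G_N(x)=\sum_iw^i(x,z)\nabla_xl(x,y^i).$$

Suppose that $\|\hat G_N-G\|\le\zeta$. Proposition 1 of Liu et al. states that each sufficiently small step moves closer to $x_{PS}$ outside a radius $UB(\eta,\zeta)$, which tends to $\zeta/A$ as $\eta\to0$. Their Theorem 3 adds a term for the distance between $x_{PS}$ and the optimum of (1). We study the first, statistical, term.

## 4 Needles and Their Use in a Gradient Algorithm

### 4.1 The Needle Radius

DEFINITION 1 (NEEDLE). The needle of $a,b\in\mathcal X$ has length $\|a-b\|$ and consists of the records

$$\mathcal N(a,b)=\big\{i:\ \rho\big(\|x^i-a\|+\|x^i-b\|+2\omega_i\big)<\|a-b\|\big\}.$$

For $\tau>0$, the needle radius of the dataset is

$$\delta_\tau=\sup\big\{\|a-b\|:\ a,b\in\mathcal X,\ \ A^2\|a-b\|^2\,|\mathcal N(a,b)|\le\tau M^2\big\}.$$

The radius does not depend on the outcomes. In the decision space, a needle is an ellipsoid with foci $a$ and $b$, and it becomes thin as $\mu\to0$.

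LEMMA 1 **(Shape of a Needle)**. *Let $\delta=\|a-b\|>0$.*

*(a) If $i\in\mathcal N(a,b)$, then $\operatorname{dist}(x^i,[a,b])^2<\mu\delta^2/(2\rho^2)$ and $\omega_i<\mu\delta/(2\rho)$.*

*(b) If $x^i$ is within $\sqrt\mu\,\delta/4$ of the middle half of $[a,b]$ and $\omega_i\le\mu\delta/4$, then $i\in\mathcal N(a,b)$.*

*(c) The needle of a subsegment of $[a,b]$ is contained in $\mathcal N(a,b)$. Hence $\sqrt{\tau'/\tau}\,\delta_\tau\le\delta_{\tau'}\le\delta_\tau$ for $\tau'\le\tau$.*

A record in a needle lies off the segment, which biases its gradient to first order in the offset. A linear correction leaves only a second-order error.

LEMMA 2 **(Corrected Gradient)**. *Let $\|a'-b'\|=\delta$ and $i\in\mathcal N(a',b')$, and let $x$ be the point of $[a',b']$ nearest to $x^i$. Define*

$$\tilde g=\nabla_xl(x,y^i)+\frac{\kappa^2}{\gamma}(x^i-x).\tag{3}$$

*Then $\|\tilde g\|\le2M$, and for every $a\in\mathcal X$,*

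$$\langle\mathbb E\tilde g-G(a),x-a\rangle\ge\frac A4\|x-a\|^2-\frac A2\delta^2.$$

### 4.2 The Needle Algorithm

Fix a unit vector $e$ and consider estimating $\theta=\langle x_{PS},e\rangle$. We first test on which side of a slab the stable point lies. One point moves in each face of the slab, and every round uses fresh records near the segment between the two points.

**Algorithm 1** Needle Test

**Input:** $e$, $\delta>0$, $\tau\ge1$ and a level $t$. With $D=2000\delta$, the slices $\mathcal X_0=\{x\in\mathcal X:\langle x,e\rangle=t\}$ and $\mathcal X_1=\{x\in\mathcal X:\langle x,e\rangle=t+D\}$ must be nonempty.

1. Set $n=\lfloor\tau M^2/(2A^2\delta^2)\rfloor$. Pick $p_1\in\mathcal X_0$ and $q_1\in\mathcal X_1$, and mark all records unused.
2. For $r=1,\dots,n$:
   - For $j=1,2$, let $I_{rj}$ be the segment of length $\delta$ that starts at $p_r+\frac{2j-1}5(q_r-p_r)$ and points toward $q_r$. If its needle has no unused record, stop and return its endpoints. Otherwise, select the unused record with the smallest index and mark it used.
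   - Let $x_{rj}=p_r+s_{rj}(q_r-p_r)$ be the point of $I_{rj}$ nearest to the selected decision, and let $\tilde g_{rj}$ be the corrected gradient (3).
   - With $\eta_r=256/(A(r+1))$, update

$$p_{r+1}=\Pi_{\mathcal X_0}\Big(p_r-\eta_r\sum_j\frac{\tilde g_{rj}}{s_{rj}}\Big),\qquad q_{r+1}=\Pi_{\mathcal X_1}\Big(q_r-\eta_r\sum_j\frac{\tilde g_{rj}}{1-s_{rj}}\Big).$$

**Output:** $S=\sum_{r=1}^nr\,\langle\tilde g_{r1}+\tilde g_{r2},\,q_r-p_r\rangle$.

The dataset, not the algorithm, decides where along each short segment a record falls. The factors $1/s$ and $1/(1-s)$ compensate for this.

Let $[t_0,\bar t\,]$ be the range of $\langle\cdot,e\rangle$ on $\mathcal X$. The *needle algorithm* runs the test at each level $t_k=t_0+kD$, $k\ge0$, with $t_k+D\le\bar t$. Every test may use the whole dataset. If some test stops early, the algorithm returns that pair of endpoints. Otherwise it returns

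$$\hat\theta=t_0+D\cdot\#\{k:S_k\le0\}.$$

## 5 Accuracy Analysis

### 5.1 Lower Bound

THEOREM 1 **(A Sparse Needle Hides the Solution)**. *Suppose $M\ge10\gamma\operatorname{diam}\mathcal X$. Let $a\ne b$ in $\mathcal X$ satisfy $A^2\|a-b\|^2|\mathcal N(a,b)|\le\tau M^2$. There are two admissible instances with the same squared loss whose stable points are $a$ and $b$, respectively. In each, the stable point is also the unique optimum of (1). Every test between the two instances errs with probability at least $\frac14e^{-10.8\tau}$ on one of them.*

### 5.2 Upper Bound

PROPOSITION 1 **(Error of One Test)**. *Suppose Assumptions 1–3 hold, and let $H\ge0$. If $\theta=t-H$, the probability that Algorithm 1 finishes with $S\le0$ is at most $\exp(-\tau(100+5H/\delta))$. If $\theta=t+D+H$, the same bound holds for finishing with $S\ge0$.*

THEOREM 2 **(Estimate or Obstruction)**. *Suppose Assumptions 1–3 hold. Let $\delta>0$ and $\tau\ge1$.*

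*(a) If the needle algorithm stops early, its output satisfies $\|a-b\|=\delta$ and $A^2\delta^2|\mathcal N(a,b)|\le\tau M^2$. This never happens when $\delta>\delta_\tau$.*

*(b) The probability that it finishes with $|\hat\theta-\theta|>2000\delta$ is at most $e^{-99\tau}$.*

*(c) It uses $O(N^{3/2})$ gradient evaluations, projections onto slices of $\mathcal X$, and scans of the dataset.*

The user therefore does not need to compute $\delta_\tau$ in order to try a tolerance $\delta$.

### 5.3 The Characterization

Let $R(\alpha)$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\hat x-x_{PS}\|>r)\le\alpha$ on every admissible instance. Define $R_e(\alpha)$ in the same way for the scalar $\langle x_{PS},e\rangle$. Both refer to the given pairs $(x^i,z^i)$.

THEOREM 3 **(Minimax Error of a Given Dataset)**. *Suppose $M\ge10\gamma\operatorname{diam}\mathcal X$. Let $0<\alpha\le1/8$ and $\tau=\log(1/\alpha)$. For every finite collection of logged pairs,*

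$$\frac{\delta_\tau}{12}\le\sup_{\|e\|=1}R_e(\alpha)\le2000\,\delta_\tau,\qquad\frac{\delta_\tau}{12}\le R(\alpha)\le8000\sqrt{1+d/\tau}\;\delta_\tau.$$

*The upper bounds do not need the condition on $M$.*

Thus $\zeta/A$ can be replaced by the needle radius, and by nothing of smaller order. In fixed dimension, or when $\alpha\le e^{-d}$, this also holds for the Euclidean error.

REMARK 1. The Euclidean bound uses up to $5^d$ directions. Using only the coordinate directions takes polynomially many operations. For any $\tau\ge1$ and $\delta>\delta_\tau$, it gives error $2000\sqrt d\,\delta$ with failure probability at most $de^{-99\tau}$.

## 6 Comparison with Contextual Gradient Descent

Call weights *outcome-blind* if they are nonnegative, sum to one, and depend on the data only through the pairs $(x^i,z^i)$. Kernel and nearest-neighbor weights with preset tuning parameters are examples. Trees and cross-validated bandwidths use the outcomes and are not covered here.

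Outcome-blind weights cannot align themselves with the unknown direction of $x_{PS}$, so they must serve all directions at once.

THEOREM 4 **(Outcome-Blind Weights Need a Full Ball)**. *Let $d\ge2$ and $M\ge10\gamma\operatorname{diam}\mathcal X$, and let $\mathcal X$ contain the ball of radius $\delta$ about $x_0$. Suppose that at most $M^2/(24A\delta)^2$ records satisfy*

$$\|x^i-x_0\|\le6\sqrt\mu\,\delta/\rho\quad\text{and}\quad\omega_i\le2\mu\delta/\rho.\tag{4}$$

*For any outcome-blind weights, there is an admissible instance with $\|x_0-x_{PS}\|=\delta$ on which, with probability at least $3/32$, no CGD step from $x_0$ moves closer to $x_{PS}$. If $\mathcal X$ is a box and the weights are continuous in $x$, then on this event CGD has a fixed point at distance at least $\delta$ from $x_{PS}$.*

PROPOSITION 2 **(The Three Examples)**. *Let $\mathcal X=[0,1]^d$, $d\ge2$, $\rho\ge1/2$, $M\ge10\gamma\sqrt d$ and $\tau=\log8$. In the grid and wall datasets, repeat each decision more than $\tau M^2/(Ah)^2$ times. The entries below hold up to constants that depend only on $d$ and $m$. The last row holds with probability tending to one as $N\to\infty$, with the other parameters fixed.*

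| Dataset | Needle radius $\delta_\tau$ | A distance at which Theorem 4 applies |
|---|---|---|
| Grid | $\min\{1,h/\sqrt\mu\}$ | $\min\{1,h/\sqrt\mu\}$ |
| Walls | $h$ | $\min\{1,h/\sqrt\mu\}$ |
| Uniform | $\big(\frac{M^2}{\gamma^2N\mu^{(d+3)/2+m}}\big)^{1/(d+m+2)}$ | $\big(\frac{M^2}{\gamma^2N\mu^{(d+4)/2+m}}\big)^{1/(d+m+2)}$ |

*Moreover, any dataset with $\delta_\tau<\delta\le1$ contains at least a constant times $\delta^{-d}\mu^{-(d-1)/2}$ distinct decisions.*

The grid and the walls have holes of the same order, but their attainable accuracies differ by a factor of $\mu^{-1/2}$ when $h\le\sqrt\mu$. On both, every gradient estimator has worst-case uniform error at least of order $\kappa h$ (Section EC.7). An analysis through $\zeta/A$ therefore cannot improve on $h/\mu$.

The proposition also informs the design of experiments. The walls reach accuracy $\delta$ with the smallest possible order of distinct decisions, whereas a grid needs order $\delta^{-d}\mu^{-d/2}$.

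## 7 Conclusion and Future Directions

Under our assumptions, the worst-case accuracy that a dataset permits for the stable point is governed by its longest sparse needle. This number can be much smaller than the guarantee for CGD, and smaller than the distance at which CGD with outcome-blind weights stalls.

Several questions remain. We do not know whether the factor $\sqrt{1+d/\tau}$ is necessary, and we have not optimized the constants. Additional smoothness of $f$ may permit better accuracy. Finally, our upper bounds concern the stable point and leave its distance from the optimum of (1) unchanged.

## References

Akhavan, A., D. Gogolashvili, A. B. Tsybakov. 2024. Estimating the minimizer and the minimum value of a regression function under passive design. *Journal of Machine Learning Research*, 25 (11), 1-37.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66 (3), 1025-1044.

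Cui, Q., S. S. Du. 2022. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.

Devolder, O., F. Glineur, Y. Nesterov. 2014. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146.

Donoho, D. L., R. C. Liu. 1991. Geometrizing rates of convergence, II. *Annals of Statistics*, 19 (2).

Freund, Y., R. E. Schapire. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29.

Härdle, W., R. Nixdorf. 1987. Nonparametric sequential estimation of zeros and extrema of regression functions. *IEEE Transactions on Information Theory*, 33 (3).

Juditsky, A., A. Nemirovski. 2020. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 9 (2).

Lacoste-Julien, S., M. Schmidt, F. Bach. 2012. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

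Liu, W., X. Liu, M. Liu, Z.-H. Zhang, H. Qin. Tackling decision dependency in contextual stochastic optimization. Manuscript.

Mendler-Dünner, C., J. C. Perdomo, T. Zrnic, M. Hardt. 2020. Stochastic optimization for performative prediction. arXiv:2006.06887.

Nazin, A. V., B. T. Polyak, A. B. Tsybakov. 1992. Optimal and robust kernel algorithms for passive stochastic approximation. *IEEE Transactions on Information Theory*, 38 (5).

Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *International Conference on Machine Learning*, 7599-7609.

Shehu, Y. 2026. Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295.

Solomon, Y., B. Weiss. 2016. Dense forests and Danzer sets. *Annales Scientifiques de l'École Normale Supérieure*, 49 (5).

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

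Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.

# E-Companion

## EC.1 Proof of Lemma 1

(a) The triangle inequality gives $\rho(\delta+2\omega_i)<\delta$, which is the bound on $\omega_i$. Let $x$ be the projection of $x^i$ on $[a,b]$, and put $w=x^i-x$. Then $\|x^i-a\|^2\ge\|x-a\|^2+\|w\|^2$, and likewise for $b$. By Minkowski's inequality,

$$\|x^i-a\|+\|x^i-b\|\ge\sqrt{\delta^2+4\|w\|^2}.$$

Hence $4\rho^2\|w\|^2<(1-\rho^2)\delta^2\le2\mu\delta^2$.

(b) Write $x^i=x+w$, with $x$ in the middle half and $\|w\|\le\sqrt\mu\,\delta/4$. Let $e=(b-a)/\delta$. Concavity of the square root and $\|x-a\|\ge\delta/4$ give

$$\|x^i-a\|\le\|x-a\|+\langle w,e\rangle+2\|w\|^2/\delta.$$

The same bound holds for $b$ with $-e$ in place of $e$. Thus $\|x^i-a\|+\|x^i-b\|+2\omega_i\le\delta+\frac34\mu\delta$. Multiplied by $\rho$, this is less than $\rho\delta+\mu\delta=\delta$.

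(c) Extending a segment by a total length $s$ increases the left side of the inequality in Definition 1 by at most $\rho s$, and the right side by $s$. This proves the inclusion. If $[a,b]$ is feasible in the definition of $\delta_\tau$, a subsegment of length $\sqrt{\tau'/\tau}\,\delta$ is therefore feasible for $\delta_{\tau'}$. Monotonicity in $\tau$ is immediate. ∎

## EC.2 Proof of Lemma 2

Put $w=x^i-x$ and $\xi=\|x-a\|$. By Young's inequality,

$$\kappa\xi\|x^i-a\|\le\frac\gamma2\xi^2+\frac{\kappa^2}{2\gamma}\big(\xi^2+2\langle w,x-a\rangle+\|w\|^2\big).$$

Substitute this into (2). The correction in (3) cancels the inner product, leaving

$$\langle\mathbb E\tilde g-G(a),x-a\rangle\ge\frac{\gamma^2-\kappa^2}{2\gamma}\xi^2-\frac{\kappa^2}{2\gamma}\|w\|^2-\kappa\omega_i\xi.$$

The first coefficient is at least $A/2$. By Lemma 1(a),

$$\frac{\kappa^2}{2\gamma}\|w\|^2\le\frac{A\delta^2}4,\qquad\kappa\omega_i\xi\le\frac{A\delta\xi}2\le\frac A4(\xi^2+\delta^2).$$

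This proves the inequality. Finally, the calculation in Section EC.1(a) gives $2\rho\|w\|<\delta$. The correction thus has norm at most $\kappa\|w\|\le\gamma\delta/2\le M$. ∎

## EC.3 Proof of Theorem 1

**A family of instances.** Take $l(x,y)=\|\gamma x-\beta y\|^2/(2\gamma)$. Let the noise $\xi$ have density

$$\varphi(s)=\frac2M\cos^2(\pi s/M),\qquad|s|\le M/2.$$

Let $a\in\mathcal X$ and let $e$ be a unit vector. Let $\phi(u,v)$ take values in $[0,\gamma\operatorname{diam}\mathcal X]$ and be $\kappa$-Lipschitz for the distance $\|u-u'\|+\|v-v'\|$. Define the outcome under $(u,v)$ by

$$\beta y=\gamma a+(\phi(u,v)+\xi)e.\tag{EC.1}$$

Then $\nabla_xl=\gamma x-\beta y$ has norm at most $2\gamma\operatorname{diam}\mathcal X+M/2\le M$. Coupling the noise verifies Assumption 2, so the instance is admissible. Moreover,

$$G(x)=\gamma(x-a)-\phi(x,z)e,\qquad g(x)=\frac{\|G(x)\|^2+\mathbb E\xi^2}{2\gamma}.$$

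A zero of $G$ in $\mathcal X$ is therefore both the stable point and the unique optimum.

**The two instances.** Let $\delta=\|a-b\|$ and $e=(b-a)/\delta$. Write $d_c(u,v)=\kappa(\|u-c\|+\|v-z\|)$, and define

$$\phi_0=\min\{d_a,\gamma\delta\},\qquad\phi_1=\max\{\phi_0,\ \gamma\delta-d_b\}.$$

Both are $\kappa$-Lipschitz with values in $[0,\gamma\delta]$. Since $\phi_0(a,z)=0$ and $\phi_1(b,z)=\gamma\delta$, the stable points are $a$ and $b$. Their difference is

$$\phi_1-\phi_0=(\gamma\delta-d_a-d_b)^+.$$

Its value $\Delta_i$ at record $i$ vanishes unless $i\in\mathcal N(a,b)$, and $\Delta_i\le A\delta\le M/10$. Hence $\sum_i\Delta_i^2\le\tau M^2$.

**Testing.** The function $\sqrt\varphi$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/M^2$. A shift by $\Delta_i$ therefore has Hellinger affinity at least

$$1-\frac{\pi^2\Delta_i^2}{2M^2}\ge\exp(-5.4\Delta_i^2/M^2).$$

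By independence, the two laws of the dataset have affinity at least $e^{-5.4\tau}$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. ∎

## EC.4 Proof of Proposition 1

Since $D\le\operatorname{diam}\mathcal X\le2M/\gamma$, we have $n\ge1$. Since $\|q_r-p_r\|\ge D$,

$$s_{r1}\in[1/5,2/5],\qquad s_{r2}\in[3/5,4/5].\tag{EC.2}$$

We treat the case $\theta=t-H$. The other case follows by reversing $e$, exchanging $p$ with $q$ and replacing $s$ by $1-s$. This preserves (EC.2) after relabeling $j$, and it changes the sign of $S$.

**Step 1: a comparator in the slice.** We claim that some $a\in\mathcal X_0$ satisfies

$$\langle G(a),x-a\rangle\ge AH\big(\langle x,e\rangle-t\big)\quad\text{for all }x\in\mathcal X\text{ with }\langle x,e\rangle>t.\tag{EC.3}$$

If $H=0$, take $a=x_{PS}$. Otherwise let $a$ be a fixed point of $x\mapsto\Pi_{\mathcal X_0}(x-G(x))$, which exists by Brouwer's theorem. Then $\langle G(a),x'-a\rangle\ge0$ for all $x'\in\mathcal X_0$.

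Put $H'=\langle x,e\rangle-t$. The point $x'=(H'x_{PS}+Hx)/(H+H')$ lies in $\mathcal X_0$, so

$$H\langle G(a),x-a\rangle\ge H'\langle G(a),a-x_{PS}\rangle\ge H'A\|a-x_{PS}\|^2\ge H'AH^2.$$

The middle inequality uses strong monotonicity and the definition of $x_{PS}$. This proves (EC.3).

**Step 2: one round.** Define

$$u_r=\sum_j\frac{\tilde g_{rj}}{s_{rj}},\qquad T_r=\sum_j\frac{\langle\tilde g_{rj},x_{rj}-a\rangle}{s_{rj}},\qquad Q_r=\sum_j\|x_{rj}-a\|^2.$$

Because $x_{rj}-a=(p_r-a)+s_{rj}(q_r-p_r)$,

$$S=\sum_rrT_r-\sum_rr\langle u_r,p_r-a\rangle.\tag{EC.4}$$

Next, $\langle x_{rj}-a,e\rangle=s_{rj}D$, and

$$p_r-a=\frac{s_{r2}(x_{r1}-a)-s_{r1}(x_{r2}-a)}{s_{r2}-s_{r1}}.$$

Using (EC.2), Cauchy–Schwarz and Lemma 2, we obtain

$$Q_r\ge\tfrac25D^2,\qquad\|p_r-a\|^2\le16Q_r,\qquad\|u_r\|\le14M.\tag{EC.5}$$

Let $\mathbb E_r$ condition on the outcomes used before round $r$. These determine the two selected indices, the points $x_{rj}$ and $Q_r$. The two new outcomes are conditionally independent and have their original laws. Lemma 2 and (EC.3) therefore give

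$$\mathbb E_rT_r\ge\frac A4Q_r-4A\delta^2+2AHD.\tag{EC.6}$$

Here we used $1/s_{rj}\ge1$ and $1/s_{r1}+1/s_{r2}\le20/3$.

**Step 3: regret.** Projection is nonexpansive and $a\in\mathcal X_0$, so

$$r\langle u_r,p_r-a\rangle\le\frac{Ar(r+1)}{512}\big(\|p_r-a\|^2-\|p_{r+1}-a\|^2\big)+\frac{128}A\|u_r\|^2.$$

Summation by parts bounds the sum of the first terms by $\frac A{256}\sum_rr\|p_r-a\|^2$. By (EC.5), on every completed run,

$$\sum_rr\langle u_r,p_r-a\rangle\le\frac A{16}\sum_rrQ_r+25088\,\frac{nM^2}A.\tag{EC.7}$$

**Step 4: noise.** Given the past, the $j$th term of $T_r$ lies in an interval of length at most $10M\|x_{rj}-a\|$. Put $\lambda=A/(200nM^2)$. Hoeffding's lemma and $r\le n$ give

$$\mathbb E_r\exp\big(\lambda r(\mathbb E_rT_r-T_r)\big)\le\exp\big(12.5\lambda^2r^2M^2Q_r\big)\le\exp\big(\lambda ArQ_r/16\big).$$

Consequently, the exponential of the partial sums of $\lambda r(\mathbb E_rT_r-T_r-AQ_r/16)$ is a supermartingale. We freeze it if the test stops early. By Markov's inequality, outside an event of probability $e^{-\nu}$, a completed run satisfies

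$$\sum_rr(\mathbb E_rT_r-T_r)\le\frac A{16}\sum_rrQ_r+200\nu\,\frac{nM^2}A.\tag{EC.8}$$

**Step 5: conclusion.** Let $\Sigma=n(n+1)/2$. The choice of $n$ implies $nM^2/A\le4A\delta^2\Sigma/\tau$. Combining (EC.4)–(EC.8) yields

$$\frac S{A\Sigma}\ge\frac{D^2}{20}-4\delta^2+2HD-\frac{100352+800\nu}\tau\,\delta^2.$$

Take $\nu=\tau(100+5H/\delta)$, and recall that $D=2000\delta$ and $\tau\ge1$. The terms in $H$ cancel. The right side is at least $(200000-4-100352-80000)\delta^2$, which is positive. ∎

## EC.5 Proofs of Theorems 2 and 3

**Theorem 2.** (a) A test that stops early has used fewer than $2n$ records. These include all records in the exhausted needle, and $2n\le\tau M^2/(A\delta)^2$.

(b) Let $\theta\in[t_j,t_j+D)$. Suppose that $S_k<0$ for all tested $k<j$ and $S_k>0$ for all tested $k>j$. Then the count in $\hat\theta$ is $j$ or $j+1$, so $|\hat\theta-\theta|\le D$. On each side of $\theta$, the successive values of $H$ are at least $0,D,2D,\dots$. By Proposition 1, the probability that some completed test violates these signs is at most

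$$2\sum_{k\ge0}e^{-\tau(100+10^4k)}\le e^{-99\tau}.$$

(c) A test uses each record at most once. If $2n>N$, the first test stops early. Otherwise $M/(A\delta)\le\sqrt{N+2}$, and the number of tests is at most $\operatorname{diam}\mathcal X/D\le M/(A\delta)$. ∎

**Theorem 3.** For the lower bounds, take any pair $a\ne b$ that is feasible for $\delta_{\tau/36}$, and let $e$ be its direction. An estimator of $\langle x_{PS},e\rangle$ with error less than $\|a-b\|/2$ identifies the instance in Theorem 1. It therefore fails with probability at least $\frac14e^{-0.3\tau}$ on one of them. This exceeds $\alpha=e^{-\tau}$, because $\tau\ge\log8$. Hence

$$R(\alpha)\ge\sup_eR_e(\alpha)\ge\delta_{\tau/36}/2\ge\delta_\tau/12,$$

where the last step is Lemma 1(c).

The scalar upper bound follows from Theorem 2 by letting $\delta\downarrow\delta_\tau$.

For the Euclidean bound, take a $1/2$-net of the unit sphere with at most $5^d$ points. Run the needle algorithm in each of these directions, with parameter $\tau+d$ and any $\delta>\delta_{\tau+d}$. All estimates $\hat\theta_e$ are within $D$ of their targets, except with probability $5^de^{-99(\tau+d)}\le\alpha$.

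Let $\hat x\in\mathcal X$ minimize $\max_e|\langle x,e\rangle-\hat\theta_e|$ over the net. On the good event, $|\langle\hat x-x_{PS},e\rangle|\le2D$ throughout the net, so $\|\hat x-x_{PS}\|\le4D$. Finally, $\delta_{\tau+d}\le\sqrt{1+d/\tau}\,\delta_\tau$ by Lemma 1(c). ∎

## EC.6 Proof of Theorem 4

For each of the $2d$ signed coordinate vectors $e$, use (EC.1) with $a=x_0-\delta e$ and

$$\phi(u,v)=\kappa\|u-a\|+\min\{\kappa\|v-z\|,\,2A\delta\}.$$

Since $2\delta\le\operatorname{diam}\mathcal X$, this instance is admissible, and its stable point is $a$. Write $w_i=w^i(x_0,z)$ and $c_i(e)=\phi(x^i,z^i)-\kappa\delta$. Then

$$\hat G_N(x_0)=\Big(A\delta-\sum_iw_ic_i(e)-Z\Big)e,\qquad Z=\sum_iw_i\xi_i.\tag{EC.9}$$

Let $\bar c_i$ be the average of $c_i(e)$ over the $2d$ directions, and put $u=x^i-x_0$. For the $j$th coordinate vector $e_j$, Minkowski's inequality gives

$$\tfrac12\big(\|u+\delta e_j\|+\|u-\delta e_j\|\big)\ge\sqrt{\delta^2+\|u\|^2-u_j^2}.$$

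At least $d-1\ge d/2$ coordinates satisfy $u_j^2\le\|u\|^2/2$. Hence

$$\bar c_i\ge\frac\kappa2\Big(\sqrt{\delta^2+\|u\|^2/2}-\delta\Big)+\min\{\kappa\omega_i,2A\delta\}\ge0.$$

Since $1+18\mu/\rho^2\ge(1+4\mu/\rho)^2$, every record that violates (4) has $\bar c_i\ge2A\delta$. The weights do not depend on $e$, so we can fix a direction with

$$\sum_iw_ic_i(e)\ge B:=\sum_iw_i\bar c_i\ge0.$$

If $B\ge A\delta$, the coefficient in (EC.9) is nonpositive with probability at least $1/2$, by the symmetry of $Z$.

If $B<A\delta$, the records satisfying (4) carry more than half of the weight. Cauchy–Schwarz then gives $(\sum_iw_i^2)^{1/2}\ge12A\delta/M$. Direct integration yields

$$\mathbb E\xi^2=M^2\Big(\frac1{12}-\frac1{2\pi^2}\Big)\ge\frac{M^2}{36},\qquad\mathbb E\xi^4=M^4\Big(\frac1{80}-\frac1{4\pi^2}+\frac3{2\pi^4}\Big)\le3(\mathbb E\xi^2)^2.$$

Thus $\mathbb EZ^2\ge4A^2\delta^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Z\ge A\delta)\ge3/32$.

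In both cases, with probability at least $3/32$, the next iterate is $x^+=\Pi_{\mathcal X}(x_0+se)$ for some $s\ge0$. Monotonicity of the projection gives $\langle x^+-x_0,e\rangle\ge0$, so $\|x^+-a\|\ge\delta$.

For the last claim, note that $\hat G_N$ is parallel to $e$ along the ray from $x_0$ in direction $e$. Its coefficient is continuous and is nonpositive at $x_0$. Either it vanishes somewhere on the ray within $\mathcal X$, or it is negative where the ray leaves the box. Either point is a fixed point of CGD. ∎

## EC.7 Proof of Proposition 2

Here $\mu\le1/2$. By Lemma 1(a), a needle of length $\delta$ lies within distance less than $\sqrt{2\mu}\,\delta$ of its segment. In the first two datasets, the repetitions make every nonempty needle of length at least $h$ infeasible in Definition 1.

**Grid.** Every point of $\mathcal X$ is within $\sqrt d\,h/2$ of the grid. By Lemma 1(b), all needles of length at least $2\sqrt d\,h/\sqrt\mu$ are nonempty. Conversely, take a segment parallel to the first axis, with second coordinate $h/2$ and length $\min\{1,h/(4\sqrt\mu)\}$. Its needle is empty.

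**Walls.** Along the middle half of a segment of length at least $2\sqrt d\,h$, some coordinate changes by at least $h$. The middle half therefore meets a wall. The meeting point is within $\sqrt{d\mu}\,h/2$ of a logged decision, so the needle is nonempty by Lemma 1(b). Conversely, a segment of length $h/4$ centered in a cell of $h\mathbb Z^d$ has an empty needle.

**CGD on these two datasets.** Let $x_0$ be a cell center nearest to the center of $\mathcal X$. It is at least $1/4$ from the boundary and at least $h/2$ from every logged decision. No record satisfies (4) for $\delta=\min\{1/4,h/(25\sqrt\mu)\}$.

In addition, the choices $\phi=0$ and $\phi=\kappa(h/2-\|u-x_0\|)^+$ in (EC.1) give identical laws for the data, while their values of $G(x_0)$ differ by $\kappa h/2$. This proves the statement about $\zeta$ in Section 6.

**Uniform sample.** Let $\delta_N$ be the claimed needle radius. Constants $c,C$ depend only on $d$ and $m$.

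By Lemma 1(a), a fixed needle of length $\delta$ has expected count at most $CN\delta^{d+m}\mu^{(d-1)/2+m}$. For $\delta=c\delta_N$ with $c$ small, this is less than half of $M^2/(A\delta)^2$, which tends to infinity. Chernoff's bound gives $\delta_\tau\ge c\delta_N$ with probability tending to one.

For the reverse inequality, take $\delta=C\delta_N$. Partition $\mathcal X$ into equal cubes of diameter between $\sqrt\mu\,\delta/8$ and $\sqrt\mu\,\delta/4$, and count only records with $\omega_i\le\mu\delta/4$. Each cube has expected count at least $cN(\sqrt\mu\,\delta)^d(\mu\delta)^m$. This grows as a power of $N$, and there are polynomially many cubes. With probability tending to one, every cube therefore holds at least half its expected count.

The middle half of any segment of length $\delta$ meets at least $2/\sqrt\mu$ cubes. By Lemma 1(b), their records all lie in its needle. For $C$ large, the count exceeds $\tau M^2/(A\delta)^2$. Lemma 1(c) extends this to longer needles, so $\delta_\tau\le\delta$.

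At the center of $\mathcal X$, the expected number of records satisfying (4) is at most $CN\delta^{d+m}\mu^{d/2+m}$. Comparing it with $M^2/(24A\delta)^2$ in the same way gives the last entry of the table.

**Distinct decisions.** Place segments of length $\delta$ parallel to the first axis. Space their starting points $4\delta$ apart along that axis and $3\sqrt\mu\,\delta$ apart along the others. At least $c\,\delta^{-d}\mu^{-(d-1)/2}$ of them fit in $\mathcal X$, and their needles occupy disjoint parts of the decision space. If $\delta_\tau<\delta$, each must contain a record. ∎
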